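# Recovery of Planar Channelized Reservoirs via a Single Designed Two-Phase Flood

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the fractional flow (water-cut) data used in Bayesian history matching can determine a reservoir. The model is fully coupled two-phase flow across a square, without gravity or capillarity. The fluids are known, and their total mobility has a unique minimum or a unique maximum. We construct one injection schedule, depending only on the fluids, which varies the injected water fraction in time and along the inlet. Its complete water-cut curve determines the porosity, and the scalar permeability up to a constant factor, among all measurable fields with positive upper and lower bounds. The initial saturation is arbitrary and unknown. The result holds for every measure-valued entropy solution, so shocks and fingering are allowed. If the pressure drop is also recorded and the fields have some fractional smoothness in $L^1$, as channelized fields do, then a finite record gives a Hölder stability estimate. For prior-almost every medium, the posterior is consistent in the first setting and contracts at a polynomial rate in the second. The exponents are not explicit, and the schedule is not meant to be efficient.

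**Keywords:** Bayesian inverse problem; two-phase flow; fractional flow; identifiability; posterior contraction; quasiconformal map

## 1. Introduction

Flow in a channelized formation is governed by facies boundaries that cannot be observed away from the wells. They are usually inferred from production history, and in particular from the water-cut. Mondal and Wei [1] place Karhunen–Loève (K-L) priors on the interfaces and on the permeability within each facies, and study the effect of truncating these priors on the posterior. Their analysis assumes a smooth saturation and uses a velocity that does not depend on it. They note that the map from permeability to water-cut is not one-to-one, although their computations recover a reference field rather well. This leaves a basic question open: can water-cut data remove the uncertainty about the reservoir, or will the posterior always be decided in part by the prior?

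Earlier work answers related questions. Watson, Gavalas and Seinfeld [2] studied identifiability in a one-dimensional waterflood, where flow data reveal only the average porosity. One-dimensional permeability profiles of cores can be read from the pressure drop during a viscous displacement [3]. Streamline sensitivities give efficient inversion algorithms [4,5], and geometric priors give well-posed posteriors for single-phase flow [6], but neither implies identifiability. For steady single-phase flow in the plane, the set of all boundary experiments determines a bounded measurable permeability [7]. For that type of data, stability and statistical rates are only logarithmic [8–10]. Polynomial rates are known for smooth permeabilities when the pressure is observed in the interior [11]. We know of no earlier uniqueness theorem for general planar fields from the production data of the coupled two-phase system.

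We show that, for a suitable injection schedule, the water-cut alone suffices. The schedule is infinitely long, depends only on the fluids, and requires control of the injected water fraction along the inlet. Under the fluid assumptions of Section 2.1, its water-cut curve determines the porosity and the normalized permeability of any planar medium (Theorem 1). With the pressure drop as a second scalar record, the recovery is Hölder stable on classes that contain channelized media with rough interfaces (Theorem 2). These results give posterior consistency and polynomial contraction, respectively, for prior-almost every medium (Theorem 3). The prior need not be Gaussian or stationary, and uniqueness for the forward problem is never assumed.

The mechanism is the coupling between saturation and pressure. A small slug of fluid changes the mobility where it currently sits. This changes the inflow profile, and hence the amount of water that a second slug carries into the reservoir. Conservation of mass lets us read that amount from the time integral of the water-cut. We thereby measure the values of solutions of the pressure equation at the interior position of the first slug.

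Several ingredients are borrowed. Obtaining interior data by perturbing a coefficient is the idea of acousto-electric tomography [12]. The interaction of small signals is exploited in [13], and many experiments are encoded in one source in [14]. The quasiconformal structure of planar Darcy flow, and the use of a nondivergence equation to control Jacobians, follow Alessandrini and Nesi [15]. The passage from identifiability to consistency is Doob's [16].

Section 2 describes the model, the schedule and the Bayesian problem. Section 3 proves uniqueness and stability, and Section 4 treats the posterior. The estimates for the forward problem are in Appendix A.

## 2. Flow Model, Injection Schedule, and the Bayesian Inverse Problem

### 2.1. Two-Phase Model

Let $\Omega=(0,1)^2$, with inlet $x=0$, outlet $x=1$, impermeable walls $y=0,1$, and area element $dV$. A *medium* is a pair of measurable functions, the permeability $k$ and the porosity $\phi$, with $K^{-1}\le k,\phi\le K$ for some $K$. The water saturation $S$, pressure $p$ and total velocity $v$ satisfy

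$$v=-\lambda(S)k\nabla p,\qquad \nabla\cdot v=0,\qquad \phi S_t+\nabla\cdot(f(S)v)=0. \tag{1}$$

We take $p=0$ on the outlet and $p=P(t)$ on the inlet, where $P(t)$ makes the total rate equal to one. Thus $t$ is the injected volume. A flood at fixed pressure drop is the same problem with a different clock. On the inlet we prescribe the water fraction $f(S)=u(y,t)$. The water-cut is $F(t)=\int_0^1 (f(S)v_1)(1,y,t)\,dy$.

**Assumptions:** (i) $\lambda>0$ and $f$ are Lipschitz on $[0,1]$ and $C^2$ on $(0,1)$. (ii) $f(0)=0$, $f(1)=1$, $f'>0$ on $(0,1)$, and $f^{-1}$ is Hölder continuous. (iii) $\lambda$ attains its minimum, or its maximum, at exactly one point $S_*\in[0,1]$.

These assumptions are in force throughout. They hold for every Corey model with exponents at least one and nonconstant total mobility. We write $r=1/\lambda$.

Global well-posedness of (1) is not known for such media. We therefore use measure-valued solutions, in the spirit of [17,18]. The velocity fields of unit rate form the affine space

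$$\mathcal V=\{(\psi_y,-\psi_x):\ \psi\in H^1(\Omega),\ \psi(\cdot,0)=0,\ \psi(\cdot,1)=1\}.$$

For $z\in\mathcal V$, the inflow weighted by $g$ is $Q(z,g)=-\int z\cdot\nabla\zeta\,dV$, where $\zeta\in H^1$ equals $g$ on the inlet and $0$ on the outlet. To represent unresolved fingers, $S$ and $v$ may depend on an extra variable $\omega\in(0,1)$. **Every spatial integral includes integration in $\omega$.** We put $Q_t(g)=Q(\int v\,d\omega,g)$.

**Definition 1.** A *solution* consists of measurable functions $S,F$ with values in $[0,1]$, a field $v\in L^\infty_tL^2$ and a bounded function $P$, with the following properties.

(a) For a.e. $t$ we have $\int v\,d\omega\in\mathcal V$ and

$$\int \frac{r(S)}{k}\,v\cdot z\,dV=P(t)\quad(z\in\mathcal V),\qquad \int \frac{r(S)}{k}|v|^2dV\le P(t). \tag{2}$$

(b) For $\zeta\in C^1_c((0,\infty)\times\overline\Omega)$ equal to a function $\zeta_1(t)$ on the outlet,

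$$\int_0^\infty\Big[\int\big(\phi S\zeta_t+f(S)v\cdot\nabla\zeta\big)dV+Q_t(u\zeta)-F\zeta_1\Big]dt=0. \tag{3}$$

(c) For $\xi\in[0,1]$, either sign, and nonnegative $\zeta\in C^1_c((0,\infty)\times\overline\Omega)$,

$$\int_0^\infty\Big[\int\big(\phi(S-\xi)_\pm\zeta_t+(f(S)-f(\xi))_\pm v\cdot\nabla\zeta\big)dV+Q_t\big((u-f(\xi))_\pm\zeta\big)\Big]dt\ge0. \tag{4}$$

By density, $H^1$ test functions with the same constraints are allowed. Classical and entropy solutions of (1) are solutions that do not depend on $\omega$. Solutions exist for every medium and initial saturation, as limits of a standard simulator (Lemma A1).

Multiplying $k$ by a constant changes only $P$. We therefore define the resistance and the normalized permeability by

$$R=\min_{z\in\mathcal V}\int k^{-1}|z|^2dV,\qquad k^\circ=Rk.$$

The field $k^\circ$ has resistance one.

### 2.2. The Injection Schedule

Fix $\bar S\in(0,1)$ with $\lambda'(\bar S)\ne0$, and put

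$$\bar f=f(\bar S),\qquad \ell=-\frac{\lambda'(\bar S)}{\lambda(\bar S)f'(\bar S)}\neq 0,\qquad C_0=\frac{\operatorname{Lip}r}{\min r},\qquad \epsilon_0=\frac1{4C_0}.$$

Fix saturations $\xi_0=\xi_1=S_*,\ \xi_2,\dots,\xi_N=\bar S$ with $|\xi_{i+1}-\xi_i|\le\epsilon_0$. Fix $\epsilon_1>0$ such that $[\bar f-\epsilon_1,\bar f+\epsilon_1]\subset f\big([\bar S-\epsilon_0,\bar S+\epsilon_0]\cap(0,1)\big)$. Let $\mathcal C_n=\{0,1,\cos\pi y,\dots,\cos n\pi y\}$.

A *test of stage $n$* is a choice of

$$\epsilon\in\{\epsilon_1,\epsilon_1/2,\dots,\epsilon_1/n\},\qquad \chi,g\in\mathcal C_n,\qquad t_1\le t_2\ \text{ in }\ n^{-1}\mathbb Z\cap[0,n].$$

A *run* of this test has two parts.

1. *Reset.* Inject $u=f(\xi_i)$ for a period of length $n$, successively for $i=0,\dots,N$.
2. *Two slugs.* Restart the clock and, for $0\le t\le2n$, inject $u=\bar f+\epsilon u_1$, where
$$u_1(y,t)=\chi(y)1_{[0,t_1)}(t)+g(y)1_{[t_1,t_2)}(t).$$

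The schedule performs stages $n=1,2,\dots$ in order. Stage $n$ runs each of its $O(n^7)$ tests $n^3$ times, so it ends at a time $T_n=O(n^{12})$. The repetitions serve only to average noise.

From a run we retain the two numbers

$$I=\int_0^{2n}(F-\bar f)\,dt,\qquad J=\int_{t_1}^{t_2}P\,dt.$$

A tilde will mark a second medium with its own solution. We let $d_n^F$ and $d_n^P$ be the maxima of $|I-\tilde I|$ and $|J-\tilde J|$ over the tests of stage $n$, after each statistic has been averaged over the repetitions.

### 2.3. The Bayesian Inverse Problem

Extend $k$ and $\phi$ by even reflection to $2$-periodic functions. The class $\mathcal M(K,\beta)$, $\beta>0$, consists of the media with bound $K$ that satisfy

$$\|k(\cdot+z)-k\|_{L^1(\Omega)}+\|\phi(\cdot+z)-\phi\|_{L^1(\Omega)}\le K|z|^\beta\qquad(z\in\mathbb R^2).$$

A medium with finitely many Hölder graphs as interfaces, and Hölder fields within the facies, lies in such a class. The interfaces may cross or leave the domain. This covers the channelized K-L priors of [1], truncated or not, whenever their sample paths are Hölder continuous.

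A *prior* is the law of a random element $\Theta=(k,\phi,F,P)$ in which, almost surely, $(k,\phi)$ is a medium and $(F,P)$ comes from a solution in it under the schedule. Every law on media extends to such a prior (Lemma A1). We observe

$$dF_{obs}=F\,dt+\sigma_f\,dB_1,\qquad dP_{obs}=P\,dt+\sigma_f\,dB_2,$$

where the Brownian motions $B_1,B_2$ and $\Theta$ are independent. The posterior $\pi_T^F$ is the conditional law of $\Theta$ given $F_{obs}$ on $[0,T]$. The posterior $\pi_T^{F,P}$ uses both records.

## 3. Recovery of the Medium from Production Data

In both theorems, two media are flooded according to the schedule, and any solution is chosen in each. The initial saturations need not agree.

**Theorem 1.** *If $F=\tilde F$ a.e. on $(0,\infty)$, or more generally if $d_n^F\to0$, then $k^\circ=\tilde k^\circ$ and $\phi=\tilde\phi$ a.e. If also $d_n^P\to0$, then $k=\tilde k$ a.e.*

**Theorem 2.** *For media in $\mathcal M(K,\beta)$ there are $C,\gamma>0$, depending only on $K$, $\beta$, the fluids and the schedule, such that for all $n$,*

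$$\|k-\tilde k\|_{L^1}+\|\phi-\tilde\phi\|_{L^1}\le C\big(n^{-1}+d_n^F+d_n^P\big)^\gamma. \tag{5}$$

*In particular, with other such constants and for all $T\ge1$,*

$$\|k-\tilde k\|_{L^1}+\|\phi-\tilde\phi\|_{L^1}\le C\big(T^{-1}+\|F-\tilde F\|_{L^1(0,T)}+\|P-\tilde P\|_{L^1(0,T)}\big)^\gamma.$$

Below, $C,c,\gamma$ denote positive constants that may change from line to line. They depend only on the fluids, the schedule and $K$, and on $\beta$ when the media lie in $\mathcal M(K,\beta)$.

### 3.1. What the Data Measure

Let $v_0\in\mathcal V$ be the single-phase velocity, that is, the minimizer defining $R$. Let $b$ be its stream function. Then $v_0=k^\circ\nabla a$, with $a=0$ on the inlet and $a=1$ on the outlet. By Lemma A2, $X=(a,b)$ is a homeomorphism of $\overline\Omega$. Write $Z=X^{-1}$ and $Z(0,b)=(0,y_0(b))$, and set

$$d\mu=da\,db=v_0\cdot\nabla a\,dV,\qquad \kappa=k^\circ\circ Z,\qquad m=(\phi\circ Z)\det DZ.$$

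Thus $\phi\,dV=m\,d\mu$, and $v_0\cdot\nabla W\,dV=W_a\,d\mu$ for $W\in H^1$. The time of flight of a small disturbance is

$$\tau(a,b)=\frac1{f'(\bar S)}\int_0^a m(a',b)\,da'.$$

For a.e. $b$ it is finite, continuous and strictly increasing in $a$. Let $A(\cdot,b)$ be its inverse, continued by $1$ for $t\ge\tau(1,b)$.

For a cosine polynomial $g$, put $\bar g=Q(v_0,g)=\int_0^1g(y_0(b))\,db$. Let $U_g$ solve $\nabla\cdot(k\nabla U_g)=0$, with value $g-\bar g$ on the inlet, value $0$ on the outlet, and no flow through the walls. In the coordinates $(a,b)$ the equation reads

$$\int\big(\partial_aU_g\,\zeta_a+\kappa^2\partial_bU_g\,\zeta_b\big)d\mu=0\qquad(\zeta\in H^1,\ \zeta=0\text{ for }a=0,1). \tag{6}$$

For $W=a$ or $W=U_g$, regarded as a function of $(a,b)$, define

$$D_W(\chi,t)=\int_0^1\chi(y_0(b))\big[W(A(t,b),b)-W(0,b)\big]db.$$

The set $\{t<\tau\le t+h\}$ has pore volume at most $Ch$. Hence (A1) and the Cauchy–Schwarz inequality give

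$$|D_W(\chi,t+h)-D_W(\chi,t)|\le C\|\chi\|_\infty\|W\|_{H^1}h^\gamma. \tag{7}$$

**Lemma 1.** *Let $L\ge2$, $\chi,g\in\mathcal C_L$, $t_2\le L$, $h=t_2-t_1\le1$ and $n\ge\max(L,C\epsilon^{-C})$. Any runs of stage $n$ with these $\epsilon,t_1,t_2$ and the indicated profiles satisfy*

$$\begin{aligned}
I(\chi,0)&=\epsilon t_1\bar\chi+O(L^2\epsilon^2),\\
I(\chi,g)-I(\chi,0)-I(0,g)&=\epsilon^2\ell h\,D_{U_g}(\chi,t_1)+\epsilon^2\,O(E+Lh^{1+\gamma}),\\
J(\chi,0)&=R\,r(\bar S)\big[h+\epsilon\ell h\,D_a(\chi,t_1)\big]+\epsilon\,O(E+h^{1+\gamma}).
\end{aligned}$$

*Here $E=E(L,\epsilon)$ depends on the medium but not on the solution, and tends to $0$ with $\epsilon$. On $\mathcal M(K,\beta)$ one can take $E=CL^C\epsilon^\gamma$.*

The proof is in Appendix A.

### 3.2. From Interior Values to the Permeability

We say that $w$ has a *power modulus* in $L^q$ if $\|w(\cdot+z)-w\|_{L^q}\le C|z|^\gamma$. By mollification and cutoff, a bounded function with a power modulus lies within $\eta$ in $L^2$ of a function in $C_c^\infty(\Omega)$ whose $C^2$ norm is at most $C\eta^{-C}$.

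**Lemma 2.** *Let $U=U_g$ and $\tilde U=\tilde U_g$ with $g=-\cos\pi y$, each written in its own coordinates $(a,b)$. If $U=\tilde U$, then $\kappa=\tilde\kappa$ and $Z=\tilde Z$. On $\mathcal M(K,\beta)$,*

$$\|\kappa-\tilde\kappa\|_{L^1(\mu)}+\|Z-\tilde Z\|_{H^1}\le C\|U-\tilde U\|_{L^1(\mu)}^\gamma.$$

**Proof.** Put $e=\kappa^2-\tilde\kappa^2$. We bound $\int e^2U_b\,d\mu$ from both sides.

*Upper bound.* For $\theta\in C_c^\infty(\Omega)$, use $\zeta=\int_0^b\theta\,db'$ in (6) for both media. This gives

$$\int(\kappa^2U_b-\tilde\kappa^2\tilde U_b)\,\theta\,d\mu=\int(U-\tilde U)\zeta_{aa}\,d\mu.$$

If $U=\tilde U$, then $eU_b=0$. In general,

$$e^2U_b=e(\kappa^2U_b-\tilde\kappa^2\tilde U_b)-e\tilde\kappa^2(U-\tilde U)_b.$$

On $\mathcal M(K,\beta)$, the functions $e$ and $e\tilde\kappa^2$ have power moduli by Lemma A2. Replacing them by smooth approximations yields

$$\int e^2U_b\,d\mu\le C\eta+C\eta^{-C}\|U-\tilde U\|_{L^1(\mu)}\qquad(0<\eta<1). \tag{8}$$

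*Lower bound.* For $w\in H^2\cap H^1_0$, sine series give $\int w_{aa}w_{bb}\,d\mu=\int w_{ab}^2\,d\mu$. Therefore

$$\int\frac{w_{aa}+\kappa^2w_{bb}}{1+\kappa^2}\,\Delta w\,d\mu=\int\Big(\frac{w_{aa}^2+\kappa^2w_{bb}^2}{1+\kappa^2}+w_{ab}^2\Big)d\mu.$$

By the Lax–Milgram theorem there is $w\in H^2\cap H^1_0$ with $w_{aa}+\kappa^2w_{bb}=-e^2$ and $\|w\|_{H^2}\le C$. Aleksandrov's maximum principle, valid for $H^2$ functions in the plane [19, Theorem 9.1], gives $w\ge0$. Let $M=\max w$, and suppose $M>0$. Since $\|w\|_{C^{1/2}}\le C$, we have $w\ge M/2$ on a disc of radius $cM^2$.

The function $|z-z_0|^{-q}$ is a subsolution away from $z_0$ when $q=q(K)$ is large. Comparison on an annulus shows that if $B(z_0,\varrho)\subset\Omega$ and $w\ge M'$ on $B(z_0,\varrho/8)$, then

$$w(z)\ge cM'(1-|z-z_0|/\varrho)\quad\text{on }B(z_0,\varrho).$$

Apply this along $O(1+|\log M|)$ discs whose radii grow geometrically toward the center of the square, and then along boundedly many further discs. We obtain $w\ge cM^C$ on $[1/8,7/8]^2$. One more application, to discs of radius $1/4$ tangent to the inlet, gives $w_a(0,b)\ge cM^C$ for a.e. $b\in[1/4,3/4]$. Elsewhere on the inlet $w_a\ge0$.

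The trace $G=U(0,\cdot)$ is increasing, and $G(3/4)-G(1/4)\ge c$ because $X$ is Hölder continuous. If $G$ is smooth, take $\zeta=w_b$ in (6) and integrate by parts, using $w_a=0$ on the walls:

$$\int e^2U_b\,d\mu=\int_0^1w_a(0,b)G'(b)\,db\ge cM^C\big(G(3/4)-G(1/4)\big).$$

In general, smooth $G$ by the Neumann heat semigroup and solve (6) with the smoothed data. The smoothing preserves monotonicity and converges uniformly and in $H^{1/2}$. In the limit,

$$\int e^2U_b\,d\mu\ge cM^C. \tag{9}$$

*Conclusion.* If $U=\tilde U$, then (9) forces $M=0$, so $w=0$ and $e=0$. On $\mathcal M(K,\beta)$, approximate the coefficients $1$ and $\kappa^2$ in $\int e^2d\mu=-\int(w_{aa}+\kappa^2w_{bb})\,d\mu$ by functions in $C_c^\infty$, and integrate by parts. This gives $\int e^2d\mu\le C\eta+C\eta^{-C}M$. With (8) and (9), the bound on $\kappa-\tilde\kappa$ follows.

Finally, subtract Equation (A2) for the two media. The energy estimate and $DZ\in L^{2+\gamma}$ give $\|Z-\tilde Z\|_{H^1}\le C\|\kappa-\tilde\kappa\|_{L^1(\mu)}^\gamma$ in both cases. $\square$

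### 3.3. Uniqueness from the Water-Cut

Without the pressure we do not observe $D_a$, which locates the slug on its streamline. The next lemma replaces it. Let $\mathcal U$ be the space of all $U_g$, and let $\Sigma=(0,1)\times[0,1]$. A *local solution* is a weak solution of $\nabla\cdot(k\nabla w)=0$ on a relatively open subset of $\Sigma$, with no flow through the walls.

**Lemma 3.** *Let $w$ be a local solution near one or two points of $\Sigma$. Then $w$ is a uniform limit of elements of $\mathcal U$ near these points. Moreover, the map $\iota=\big(b,(U_{\cos j\pi y})_{j\ge1}\big)$ is injective on $\overline\Omega$.*

**Proof.** We use the duality proof of Runge approximation. Let $\mathcal O$ be a union of small discs or half-discs about the points, with disjoint closures. Let $q\in L^2(\mathcal O)$ be orthogonal to $\mathcal U$. Let $\mathcal H$ be the space of $H^1$ functions that vanish on the outlet and are constant on the inlet. Define $\Psi\in\mathcal H$ by

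$$\int k\nabla\Psi\cdot\nabla\zeta\,dV=\int q\zeta\,dV\qquad(\zeta\in\mathcal H).$$

Since $\int v_0\cdot\nabla U_g\,dV=-Q(v_0,g-\bar g)=0$, the space $\mathcal U$ is orthogonal to $\mathcal H$ in energy. Both sides of the displayed identity therefore vanish for $\zeta\in\mathcal U$. Cosine polynomials are dense in $H^{1/2}(0,1)$, so the identity holds for every $\zeta\in H^1$ that vanishes on the outlet.

Thus $\Psi$, continued by a constant across the inlet, is a weak solution off $\overline{\mathcal O}$. In the plane, a solution with bounded measurable coefficients that is constant on an open set is constant on the connected component [20]. The outlet condition then gives $\Psi=0$ off $\overline{\mathcal O}$. Testing with a cutoff of $w$ gives $\int qw\,dV=\int k\nabla\Psi\cdot\nabla w\,dV=0$. Hence $w$ lies in the $L^2(\mathcal O)$ closure of $\mathcal U$. Local boundedness of solutions [19, Theorem 8.17], after reflection at the walls, makes the convergence locally uniform.

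It follows that $\mathcal U$ separates the points of $\Sigma$ from each other and from the outlet. Evaluation at an inlet point is unbounded on $\mathcal U$ in the $H^1$ norm, because point evaluation is unbounded on $H^{1/2}(0,1)$. Evaluation at any point off the inlet is bounded. So $\mathcal U$ separates any two points with the same value of $b$. $\square$

**Proof of Theorem 1.** Apply the first two formulas of Lemma 1 to both media. Let $n\to\infty$, then $\epsilon\to0$, and then $h\to0$, using (7) to approximate arbitrary times by grid times. We find that $\bar\chi$ and $D_{U_g}(\chi,t)$ agree in the two media for all cosines $\chi,g$ and all $t$.

The first equality gives $y_0=\tilde y_0$. The functions $\chi\circ y_0$ span a dense subspace of $C[0,1]$. The second equality and continuity in $t$ therefore give

$$\iota(A(t,b),b)=\tilde\iota(\tilde A(t,b),b)\qquad\text{for a.e. }b\text{ and all }t\ge0.$$

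The points occurring on each side are dense in the square. By Lemma 3 and compactness, $\tilde\iota^{-1}\circ\iota$ is a homeomorphism of the closed square of the form $(a,b)\mapsto(\alpha(a,b),b)$. It satisfies

$$U_g(a,b)=\tilde U_g(\alpha(a,b),b),\qquad \alpha(A(t,b),b)=\tilde A(t,b),\qquad \alpha(0,b)=0,\qquad\alpha(1,b)=1.$$

The first coordinate is a local solution for the second medium. Near the image of any given point of $\Sigma$, Lemma 3 makes it a uniform limit of functions $\tilde U_{g_j}$. Hence $U_{g_j}\to\alpha$ uniformly near the given point. By Caccioppoli's inequality, $\alpha$ is a local solution for the first medium. So is $a$, and both have the same values on the inlet and outlet. The maximum principle gives $\alpha=a$.

Thus $U_g=\tilde U_g$ and $A=\tilde A$. Lemma 2 gives $\kappa=\tilde\kappa$ and $Z=\tilde Z$, so $k^\circ=\tilde k^\circ$. From $A=\tilde A$ we get $m=\tilde m$, so $\phi=\tilde\phi$. If $d_n^P\to0$, the third formula of Lemma 1 also gives $R=\tilde R$. $\square$

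**Remark 1.** Both the variable mobility and the dependence of $u$ on $y$ are needed in Theorem 1. If $\lambda$ is constant, replace $k$ by $k/w(a)$, where $w$ is positive and continuous with $\int_0^1w=1$. This leaves $v$, $F$ and $P$ unchanged for every schedule. If $u$ and the initial saturation do not depend on $y$, all media $k=k(x)$ with the same constant porosity admit the same water-cut.

### 3.4. Hölder Stability

**Proof of Theorem 2.** Put $\delta=n^{-1}+d_n^F+d_n^P$, which we may assume small. Let $W$ be either $a$ or the function $U$ of Lemma 2.

*Step 1: cosine moments.* In Lemma 1, take $\epsilon$ comparable to a small power of $\delta$, so that $n\ge C\epsilon^{-C}$ and $\delta\le\epsilon^3$. Then take $h$ comparable to a small power of $\epsilon$. The statistic $J(0,0)$ gives $|R-\tilde R|\le C\delta^\gamma$. The first two formulas, the difference $J(\chi,0)-J(0,0)$, and (7) give

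$$\Big|\int_0^1(\chi\circ y_0-\chi\circ\tilde y_0)\,db\Big|+|D_W(\chi,t)-\tilde D_{\tilde W}(\chi,t)|\le CL^C\delta^\gamma \tag{10}$$

for $\chi\in\mathcal C_L$ and $t\le L-1$. For $L>n$ the bound is trivial.

*Step 2: arbitrary weights.* A function of unit Hölder norm is within $CL^{-\gamma}$ of its cosine Fejér mean of degree $L$. Insert this mean in (10) and optimize in $L$. The left side of (10) is then at most $C(1+t)^C\delta^\gamma$ times the Hölder norm of $\chi$, for any fixed Hölder exponent.

Since $y_0$ and $\tilde y_0$ are increasing, $\|y_0-\tilde y_0\|_{L^1}$ is the supremum of the first term over $1$-Lipschitz $\chi$. Hence $\|y_0-\tilde y_0\|_{L^1}\le C\delta^\gamma$, and the same bound holds for $W(0,\cdot)-\tilde W(0,\cdot)$. Put $H(t,b)=W(A(t,b),b)$. For $\theta\in C^1[0,1]$, the choice $\chi=\theta\circ y_0^{-1}$ gives

$$\Big|\int_0^1\theta(b)(H-\tilde H)(t,b)\,db\Big|\le C(1+t)^C\delta^\gamma\|\theta\|_{C^1}. \tag{11}$$

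*Step 3: a strong estimate.* Computing the area between two monotone graphs in two ways gives

$$\int_0^\infty|A(t,b)-A(t,b')|\,dt=\int_0^1|\tau(a,b)-\tau(a,b')|\,da. \tag{12}$$

By Lemma A2, $m$ has a power modulus and $W$ is Hölder continuous. So mollifying $H$ in $b$ at scale $\eta$ changes it by at most $CL\eta^\gamma$ in $L^1((0,L)\times(0,1))$. The same holds for $\tilde H$. Apply (11) to the mollifier and optimize in $\eta$:

$$\|H-\tilde H\|_{L^1((0,L)\times(0,1))}\le CL^C\delta^\gamma\qquad(L\ge1). \tag{13}$$

*Step 4: return to $(a,b)$.* For $W=a$, (13) bounds $A-\tilde A$. For $W=U$, the Hölder continuity of $\tilde U$ lets us replace $\tilde U(\tilde A,b)$ by $\tilde U(A,b)$. The substitution $t=\tau(a,b)$ then gives

$$\int_{\{\tau<L\}}|U-\tilde U|\,m\,d\mu\le CL^C\delta^\gamma.$$

Use (A1) and $\mu\{\tau\ge L\}\le C/L$, and optimize in $L$. This yields $\|U-\tilde U\|_{L^1(\mu)}\le C\delta^\gamma$. By Lemma 2,

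$$\|\kappa-\tilde\kappa\|_{L^1(\mu)}+\|Z-\tilde Z\|_{H^1}\le C\delta^\gamma.$$

As in (12), $\|\tau-\tilde\tau\|_{L^1(\mu)}=\|A-\tilde A\|_{L^1((0,\infty)\times(0,1))}$. The times $t>L$ contribute at most $\int[(\tau-L)_++(\tilde\tau-L)_+]\,d\mu\le CL^{-\gamma}$, since $m,\tilde m\in L^{1+\gamma}$. Thus $\|\tau-\tilde\tau\|_{L^1(\mu)}\le C\delta^\gamma$. Mollifying $m-\tilde m=f'(\bar S)(\tau-\tilde\tau)_a$ in $a$ gives $\|m-\tilde m\|_{L^1(\mu)}\le C\delta^\gamma$. Consequently

$$\int|\phi\circ Z-\tilde\phi\circ\tilde Z|\det DZ\,d\mu\le\|m-\tilde m\|_{L^1(\mu)}+K\|\det DZ-\det D\tilde Z\|_{L^1(\mu)}\le C\delta^\gamma.$$

*Step 5: return to $(x,y)$.* For $w=\tilde k^\circ$ or $w=\tilde\phi$, mollification at scale $\eta$ and (A1) give

$$\|w\circ Z-w\circ\tilde Z\|_{L^1(\mu)}\le C\eta^\gamma+C\eta^{-1}\|Z-\tilde Z\|_{L^1(\mu)}.$$

Optimize in $\eta$. With Step 4, (A1) and the bound on $R-\tilde R$, this proves (5). For the second estimate, take the last stage completed by time $T$ and use $T_{n+1}=O(n^{12})$. $\square$

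## 4. Contraction of the Posterior

Here $(k,\phi)$ is the true medium, drawn from the prior, and $(\tilde k,\tilde\phi)$ is the variable of the posterior.

**Theorem 3.** *(a) For any prior, almost surely, for every $\eta>0$,*

$$\pi_T^F\big(\|\tilde k^\circ-k^\circ\|_{L^1}+\|\tilde\phi-\phi\|_{L^1}>\eta\big)\to0\qquad(T\to\infty).$$

*(b) For each $K,\beta$ there is $\gamma>0$ such that, for any prior, almost surely on the event $(k,\phi)\in\mathcal M(K,\beta)$,*

$$\pi_T^{F,P}\big(\|\tilde k-k\|_{L^1}+\|\tilde\phi-\phi\|_{L^1}>T^{-\gamma}\big)\to0\qquad(T\to\infty).$$

For the channelized priors of Section 2.3, countably many of these events cover almost every medium. Polynomial contraction then holds almost surely, with an exponent that depends on the true medium.

**Proof.** Compute the averaged statistics of stage $n$ from the noisy records in use. Each has a Gaussian error of variance at most $2\sigma_f^2n^{-2}$. Let $G_n$ be the event that all these errors are at most $n^{-1/2}$. Then $\mathbb P(G_n^c)\le Cn^7\exp(-n/(4\sigma_f^2))$.

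(a) Let $\tilde\Theta$ be a conditionally independent copy of $\Theta$ given the whole path $F_{obs}$. It has the same joint law with $F_{obs}$ as $\Theta$ has. By the Borel–Cantelli lemma, almost surely $d_n^F\le2n^{-1/2}$ for all large $n$. Theorem 1 gives $(\tilde k^\circ,\tilde\phi)=(k^\circ,\phi)$. Hence the conditional law of $(k^\circ,\phi)$ given the whole path is the point mass at the true value. Martingale convergence, applied to a countable base of balls in $L^1\times L^1$, proves (a).

(b) The same argument with both records identifies $(k,\phi)$. Hence $\pi_T^{F,P}(\mathcal M(K,\beta))\to1$ almost surely on the stated event. Let $\mathcal F_T$ be generated by the records up to time $T$. The martingale maximal inequality gives

$$\mathbb P\Big(\sup_T\mathbb P(G_n^c\mid\mathcal F_T)>1/n\Big)\le n\,\mathbb P(G_n^c),$$

which is summable. So almost surely, for large $n$ and $T_n\le T<T_{n+1}$, the posterior gives mass at least $1-1/n$ to elements with $d_n^F+d_n^P\le4n^{-1/2}$. By Theorem 2, those in $\mathcal M(K,\beta)$ lie within $Cn^{-\gamma/2}$ of the true medium. Since $T=O(n^{12})$, the claim follows with a smaller $\gamma$. $\square$

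## 5. Conclusions

The non-uniqueness of water-cut inversion depends on how the reservoir is flooded. With constant total mobility, no schedule removes it. For the fluids considered here, one fixed schedule removes all of it except a constant factor in the permeability, which the pressure drop supplies. This holds without smoothness of the medium or the saturation, and without knowledge of the initial state.

The results have clear limits. They concern planar isotropic media and known fluids, without gravity or capillarity. They do not apply to an ordinary flood with uniform injection, and the schedule is far too long for field use. The Hölder estimate and the contraction rate use the pressure record, and their exponents depend on the contrast and roughness. The posterior statements hold for prior-almost every medium under a correctly specified model. Efficient schedules, rates from the water-cut alone, and the three-dimensional problem remain open.

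## Abbreviations

| Symbol | Meaning |
|---|---|
| K-L | Karhunen–Loève |
| $F,\ P,\ u$ | Water-cut, pressure drop, injected water fraction |
| $R,\ k^\circ$ | Resistance, normalized permeability |
| $X=(a,b),\ Z$ | Streamline coordinates and their inverse |
| $\kappa,\ m$ | Permeability and pore volume density in these coordinates |
| $\tau,\ A$ | Time of flight and its inverse along a streamline |

## Appendix A

This appendix collects the estimates for the forward problem and proves Lemma 1.

**Lemma A1.** *Under the schedule, a solution exists for every medium and every measurable initial saturation with values in $[0,1]$. For any law on media, it can be chosen measurably in the medium.*

**Proof.** We use mixed finite elements with upwinding, and the weak BV argument of [21]. Cut a square grid of size $h$ into right triangles. For piecewise constant $S_h$, let $v_h\in\mathcal V$ minimize $\int r(S_h)k^{-1}|z|^2dV$ over fields with piecewise linear stream function. Let $P_h$ be the minimum. The energy is that of a five-point resistor network. The maximum principle for its cell pressures shows that fluid enters through the inlet edges and leaves through the outlet edges.

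Let $q_e\ge0$ be the flux through an edge $e$. On each triangle $\triangle$ solve

$$\Big(\int_\triangle\phi\,dV\Big)\dot S_\triangle=\sum_{e\text{ inflow}}q_e\,[f]_e,\qquad [f]_e=f(S_e^{\rm up})-f(S_\triangle),$$

where $f(S_e^{\rm up})$ is the edge mean of $u$ on the inlet. This system has a global solution with values in $[0,1]$. Let $F_h$ be its water outflow.

Multiplication by $f(S_\triangle)$ gives $\int_0^T\sum_eq_e[f]_e^2\,dt\le C(1+T)$. Since $\sum_eq_e\le C/h$, we obtain

$$h\int_0^T\sum_eq_e|[f]_e|\,dt=O(h^{1/2}).$$

The scheme is conservative, and it satisfies the cell entropy inequalities because $f$ is increasing. Multiply these relations by cell values of $\zeta$ and sum. This gives (3) and (4), with errors bounded by a multiple of the last display plus $O(h)$.

Pass to a subsequence along which $(S_h,v_h)$ generates a Young measure and $F_h,P_h$ converge weakly-$*$. Terms linear in $v_h$ converge, and the energy is lower semicontinuous. Representing the Young measure as the law of a function of $\omega$ gives (2)–(4), with the initial value attained weakly. For a measurable choice, take the same limit with the medium as an additional variable, on each set where $K$ is bounded. $\square$

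From now on we replace $k$ by $k^\circ$ and $P$ by $P/R$. Thus $v_0=k\nabla a$ and $d\mu=k^{-1}|v_0|^2dV$.

**Lemma A2.** *(i) $X$ is a quasiconformal homeomorphism of $\overline\Omega$ that preserves each side. Both $X$ and $Z$ are bounded in $W^{1,2+\gamma}$, and composition with them preserves $H^1$. For $0\le w\le1$,*

$$\int w\,dV\le C\Big(\int w\,d\mu\Big)^\gamma,\qquad\int w\,d\mu\le C\Big(\int w\,dV\Big)^\gamma. \tag{A1}$$

*After reflection, $Z-\mathrm{id}$ is $2$-periodic with mean zero, and*

$$(\kappa^{-1}Z_a)_a+(\kappa Z_b)_b=0. \tag{A2}$$

*Each $U_g$ is Hölder continuous on $\overline\Omega$, with norm at most $C\|g\|_{C^1}$.*

*(ii) On $\mathcal M(K,\beta)$, $\kappa$ and $m$ have power moduli in $L^1$. For $g\in\mathcal C_L$ and $0<\eta<1$, $U_g$ lies within $\eta$ in $H^1$ of a function of $(a,b)$ with $C^2$ norm at most $C(L/\eta)^C$.*

**Proof.** (i) Extend $X$ so that it commutes with the reflections in the sides of the square. Then $X-\mathrm{id}$ is periodic and $\nabla b=k(-a_y,a_x)$, so $X$ is quasiregular. We use the following facts from [20].

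A quasiregular map of the plane is an entire function composed with a quasiconformal homeomorphism. Here $X$ is proper and has degree one, so it is itself a homeomorphism. A quasiconformal map fixing two given points, and its inverse, satisfy local $W^{1,2+\gamma}$ bounds that depend only on the distortion. They also preserve Dirichlet integrals up to constants.

Hölder's inequality now gives (A1). Inverting $DX$ gives $x_a=\kappa y_b$ and $y_a=-\kappa x_b$, which imply (A2). The mean of $Z-\mathrm{id}$ vanishes by symmetry.

The function $\hat U=U_g-(1-x)(g-\bar g)$, reflected oddly in $x$ and evenly in $y$, solves a periodic equation

$$\nabla\cdot(\sigma\nabla\hat U+\mathbf f)=0$$

with $\sigma$ uniformly elliptic and $\|\mathbf f\|_\infty\le C\|g\|_{C^1}$. Meyers' estimate [22], $\|\nabla\hat U\|_{L^{2+\gamma}}\le C\|\mathbf f\|_\infty$, gives the Hölder bound.

(ii) Let $k_\eta$ be a mollification of $k$. By (A1), $\|(k-k_\eta)\circ Z\|_{L^1(\mu)}\le C\eta^\gamma$, while $k_\eta\circ Z$ has Hölder norm at most $C/\eta$. So $\kappa$ has a power modulus, and likewise $\phi\circ Z$.

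Suppose that $\sigma$ and $\mathbf f$ in a periodic equation of the above form have power moduli. Subtract the equation from its translate. The energy estimate and Meyers' estimate show that the gradient of the solution has a power modulus in $L^2$. Applied to $Z-\mathrm{id}$, this proves the claim for $m$. Applied to $\hat U$, it gives a smooth function $U'(x,y)$ within $c\eta$ of $U_g$ in $H^1$, with $C^3$ norm at most $C(L/\eta)^C$. If $Z'$ is a mollification of $Z$, then

$$\|U'\circ Z-U'\circ Z'\|_{H^1}\le C\|U'\|_{C^2}\big(\|Z-Z'\|_\infty+\|DZ-DZ'\|_{L^2}\big).$$

Take the mollification scale to be $c(\eta/L)^C$. Then $U'\circ Z'$ is the required function. $\square$

**Lemma A3.** *Let $\xi\in[0,1]$ and $\rho=r(S)/r(\xi)-1$. For a.e. $t$,*

$$\Big(\int k^{-1}|v-v_0|^2dV\Big)^{1/2}\le C_0\|S-\xi\|_{L^2(\mu)}, \tag{A3}$$

$$\frac{P}{r(\xi)}-1=\int\rho\,v\cdot\nabla a\,dV,\qquad Q_t(g)-\bar g=\int\rho\,v\cdot\nabla U_g\,dV, \tag{A4}$$

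$$\Big(\int\lambda(S)\,d\mu\Big)^{-1}\le P\le\int r(S)\,d\mu. \tag{A5}$$

**Proof.** We have $\int k^{-1}v\cdot v_0\,dV=\int k^{-1}|v_0|^2dV=1$. By (2), $\int r(S)k^{-1}v\cdot(v-v_0)\,dV\le0$. Hence

$$\int \frac{r(S)}k|v-v_0|^2dV\le-\int\frac{r(S)-r(\xi)}k\,v_0\cdot(v-v_0)\,dV,$$

which gives (A3). The first identity in (A4) is (2) with $z=v_0$.

The field $k\nabla U_g$ has total rate $\int v_0\cdot\nabla U_g\,dV=0$, so $v_0+k\nabla U_g\in\mathcal V$. By (2), $\int r(S)v\cdot\nabla U_g\,dV=0$. Together with $Q_t(g)-\bar g=-\int v\cdot\nabla U_g\,dV$, this gives the second identity.

For the upper bound in (A5), expand $0\le\int r(S)k^{-1}|v-v_0|^2dV$ and use (2). For the lower bound, apply the Cauchy–Schwarz inequality to $1=\int k^{-1}v\cdot v_0\,dV$. $\square$

The next lemma shows that the reset erases any previous state, whatever fingering has occurred.

**Lemma A4.** *Let $B^\epsilon=f^{-1}([\bar f-\epsilon,\bar f+\epsilon])$. In every run of stage $n$, $\int\operatorname{dist}(S,B^\epsilon)\,dV\le Cn^{-\gamma}$ for a.e. $t\in(0,2n)$. Moreover, $\int|S-\bar S|\,dV\le Cn^{-\gamma}$ for a.e. time immediately before $t=0$ and before $t=2n$.*

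**Proof.** For a closed interval $B\subset[0,1]$, put $e_B(t)=\int\phi\operatorname{dist}(S,B)\,dV$. By (4) with $\zeta=\zeta(t)$, $e_B$ is essentially nonincreasing as long as $u$ takes values in $f(B)$.

Consider a period of length $n$ on which $u=f(\xi)$. Let $G(S)=(f(S)-f(\xi'))_+$ with $\xi'\ge\xi$, or $G(S)=(f(S)-f(\xi'))_-$ with $\xi'\le\xi$. The inflow term in (4) vanishes. Testing with time cutoffs of $a$ and of $1-a$ gives

$$\Big|\iint G(S)\,v\cdot\nabla a\,dV\,dt\Big|\le C.$$

Now let $G$ be any function with $\operatorname{Lip}G\le C$ and $G(\xi)=0$. Interpolate the Hölder function $G\circ f^{-1}$ linearly on a grid of mesh $\eta$ through $f(\xi)$. The error is at most $C\eta^\gamma$. The interpolant is a combination of the preceding functions, with coefficients of total size at most $C\eta^{-2}$. Optimizing in $\eta$ gives

$$\Big|\frac1n\iint G(S)\,v\cdot\nabla a\,dV\,dt\Big|\le Cn^{-\gamma}. \tag{A6}$$

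Let $B_i=[\xi_i-\epsilon_0,\xi_i+\epsilon_0]\cap[0,1]$. In period $0$ take $G=r-r(S_*)$. By (A4), the spatial integral in (A6) equals $P-r(S_*)$. By (A5) and Assumption (iii), this quantity has a fixed sign, and

$$|P-r(S_*)|\ge c\int|\lambda(S)-\lambda(S_*)|\,d\mu\ge c\int\operatorname{dist}(S,B_0)\,d\mu.$$

By (A1) and monotonicity, $e_{B_1}\le Cn^{-\gamma}$ throughout period $1$.

Suppose that $e_{B_i}\le Cn^{-\gamma}$ throughout period $i$, and take $G=|S-\xi_i|$. By (A3),

$$\int G\,v\cdot\nabla a\,dV\ge\int(G-C_0G^2)\,d\mu\ge\frac12\int G\,d\mu-Cn^{-\gamma}.$$

The last step holds because $C_0G\le1/2$ where $G\le2\epsilon_0$, and the remaining set has $\mu$-measure at most $Cn^{-\gamma}$. By (A6), (A1) and monotonicity, $e_{\{\xi_i\}}\le Cn^{-\gamma}$ at the end of the period. Since $\xi_i,\xi_{i+1}\in B_{i+1}$, the induction hypothesis holds in period $i+1$.

After $N$ steps we obtain the claim before $t=0$. Monotonicity of $e_{B^\epsilon}$ gives the claim on $(0,2n)$. Since $B^\epsilon\subset B_N$ and $u=\bar f$ on $(n,2n)$, the induction step applies once more on that period. $\square$

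**Proof of Lemma 1.** Put $s=S-\bar S$, $\rho=r(S)/r(\bar S)-1$ and $d=\operatorname{dist}(S,B^\epsilon)$. For $n\ge C\epsilon^{-C}$, all quantities in Lemma A4 are at most $\epsilon^3$, with respect to both $dV$ and $d\mu$. Since $|s|\le C\epsilon+d$, (A3) gives

$$\|s\|_{L^2(\mu)}+\|v-v_0\|_{L^2}+\|\rho v\|_{L^2}\le C\epsilon. \tag{A7}$$

If $\zeta$ is a $C^1$ function of $(a,b)$, then $|\nabla\zeta|\le C\|\zeta\|_{C^1}|v_0|$. Hence, for $G=\rho$ or $G=f-\bar f$,

$$\Big|\int G(S)\,v\cdot\nabla\zeta\,dV-G'(\bar S)\int s\,\zeta_a\,d\mu\Big|\le C\epsilon^2\|\zeta\|_{C^1}. \tag{A8}$$

*Step 1: linear response.* Extend $u_1$ by zero to negative times. For $W\in\{a,U_\chi,U_g\}$ define

$$\mathcal R_W[u_1](t)=\int u_1\big(y_0(b),t-\tau(a,b)\big)\,W_a\,d\mu.$$

We claim that, for $0\le t'\le t''\le L$,

$$\Big|\int_{t'}^{t''}\Big(\frac1\epsilon\int\rho\,v\cdot\nabla W\,dV-\ell\,\mathcal R_W[u_1]\Big)dt\Big|\le E. \tag{A9}$$

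Choose smooth functions $W^*$ and $m^*\ge0$ of $(a,b)$ with $\|W-W^*\|_{H^1}\le\eta$ and $\|m-m^*\|_{L^1(\mu)}\le\eta'$. Choose $\theta\in C_c^1(t',t'')$ with $0\le\theta\le1$, $|\theta'|\le C/\eta$ and $\|1-\theta\|_{L^1(t',t'')}\le\eta$. By (A7) and $\|W\|_{H^1}\le CL$, inserting $\theta$ and replacing $W$ by $W^*$ in (A9) costs at most $CL\eta$.

Let $\tau^*$ be the time of flight formed with $m^*$, and put

$$\zeta(t,a,b)=\int_a^1\theta\big(t+\tau^*(a',b)-\tau^*(a,b)\big)\,W^*_a(a',b)\,da'.$$

This function vanishes on the outlet and for $t\ge t''$. With $\Lambda=\eta^{-1}\|W^*\|_{C^2}$, it satisfies

$$m^*\zeta_t+f'(\bar S)\zeta_a=-f'(\bar S)\,\theta\,W^*_a,\qquad|\zeta_t|\le C\Lambda,\qquad\|\zeta\|_{C^1}\le C\Lambda(1+\|m^*\|_{C^1}).$$

Subtract the constant state from (3), and test with $\zeta$ cut off just before $t=0$. By Lemma A4,

$$\int_0^L\Big[\int m\,s\,\zeta_t\,d\mu+\int(f(S)-\bar f)\,v\cdot\nabla\zeta\,dV+\epsilon\,Q_t(u_1\zeta)\Big]dt=O(\epsilon^3\Lambda).$$

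We make three replacements, with the following errors per unit time.

- In the first term replace $m$ by $m^*$. Since $|s|\le C\epsilon+d$, the error is at most $C\Lambda\big(\epsilon\eta'+\epsilon^3(1+\|m^*\|_\infty)\big)$.
- In the second term use (A8), with error $C\epsilon^2\|\zeta\|_{C^1}$.
- In the third term replace $v$ by $v_0$. By (A7), the error is at most $CL\epsilon^2\|\zeta\|_{C^1}$.

Up to these errors,

$$\frac{f'(\bar S)}\epsilon\int\theta\int s\,W^*_a\,d\mu\,dt=\iint u_1(y_0(b),t)\,\theta\big(t+\tau^*(a,b)\big)\,W^*_a\,d\mu\,dt.$$

Replacing $\tau^*$ by $\tau$ costs at most $CL\Lambda\eta'$, and the right side becomes $\int\theta\,\mathcal R_{W^*}[u_1]\,dt$. Now apply (A8) with $G=\rho$, noting that $\rho'(\bar S)=\ell f'(\bar S)$. This proves (A9) with

$$E=\epsilon+CL^2\big[\eta+\Lambda\eta'+\epsilon\Lambda(1+\|m^*\|_{C^1})\big].$$

Choosing first $\eta$, then $\eta'$, and then $\epsilon$ small shows that we may take $E\to0$. On $\mathcal M(K,\beta)$, Lemma A2 gives $\Lambda\le C(L/\eta)^C$ and $\|m^*\|_{C^1}\le C(\eta')^{-C}$. Taking $\eta$ and $\eta'$ to be suitable powers of $\epsilon$ gives $E\le CL^C\epsilon^\gamma$.

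*Step 2: mass balance.* By (3) with $\zeta=\zeta(t)$ and Lemma A4,

$$I(\chi,g)=\epsilon\int_0^{t_1}Q_t(\chi)\,dt+\epsilon\int_{t_1}^{t_2}Q_t(g)\,dt+O(\epsilon^3).$$

With (A4) and (A7), this gives the first formula of the lemma. With (A4) and (A9), it gives

$$I(\chi,g)=\epsilon(t_1\bar\chi+h\bar g)+\epsilon^2\ell\Big(\int_0^{t_1}\mathcal R_{U_\chi}[u_1]\,dt+\int_{t_1}^{t_2}\mathcal R_{U_g}[u_1]\,dt\Big)+O(\epsilon^2E).$$

The map $u_1\mapsto\mathcal R_W[u_1]$ is linear, and the second slug contributes nothing before time $t_1$. Therefore

$$I(\chi,g)-I(\chi,0)-I(0,g)=\epsilon^2\ell\int_{t_1}^{t_2}\mathcal R_{U_g}[\chi1_{[0,t_1)}]\,dt+O(\epsilon^2E).$$

For $t\in[t_1,t_2]$, integration in $a$ and (7) give

$$\mathcal R_W[\chi1_{[0,t_1)}](t)=D_W(\chi,t)-D_W(\chi,t-t_1)=D_W(\chi,t_1)+O(\|W\|_{H^1}h^\gamma).$$

Taking $W=U_g$ proves the second formula. Taking $W=a$, using (A4) and (A9), and restoring the factor $R$ proves the third. $\square$

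## References

1. Mondal, A.; Wei, J. Bayesian uncertainty quantification for channelized reservoirs via reduced dimensional parameterization. *Mathematics* **2021**, *9*, 1067.
2. Watson, A.T.; Gavalas, G.R.; Seinfeld, J.H. Identifiability of estimates of two-phase reservoir properties in history matching. *Soc. Pet. Eng. J.* **1984**, *24*, 697–706.
3. Soltani, A. Caractérisation 3D de l'hétérogénéité de la perméabilité à l'échelle de l'échantillon. Ph.D. Thesis, Institut National Polytechnique de Lorraine, 2008.
4. Vasco, D.W.; Yoon, S.; Datta-Gupta, A. Integrating dynamic data into high-resolution reservoir models using streamline-based analytic sensitivity coefficients. *SPE J.* **1999**, *4*, 389–399.
5. Wen, X.-H.; Deutsch, C.V.; Cullick, A.S. Integrating pressure and fractional flow data in reservoir modeling with fast streamline-based inverse method. Paper SPE 48971, 1998.
6. Iglesias, M.A.; Lin, K.; Stuart, A.M. Well-posed Bayesian geometric inverse problems arising in subsurface flow. *Inverse Probl.* **2014**, *30*, 114001.
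7. Astala, K.; Päivärinta, L. Calderón's inverse conductivity problem in the plane. *Ann. Math.* **2006**, *163*, 265–299.
8. Mandache, N. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Probl.* **2001**, *17*, 1435–1444.
9. Clop, A.; Faraco, D.; Ruiz, A. Stability of Calderón's inverse conductivity problem in the plane for discontinuous conductivities. *Inverse Probl. Imaging* **2010**, *4*, 49–91.
10. Abraham, K.; Nickl, R. On statistical Calderón problems. *Math. Stat. Learn.* **2019**, *2*, 165–216.
11. Giordano, M.; Nickl, R. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Probl.* **2020**, *36*, 085001.
12. Ammari, H.; Bonnetier, E.; Capdeboscq, Y.; Tanter, M.; Fink, M. Electrical impedance tomography by elastic deformation. *SIAM J. Appl. Math.* **2008**, *68*, 1557–1573.
13. Kurylev, Y.; Lassas, M.; Uhlmann, G. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.* **2018**, *212*, 781–857.
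14. Helin, T.; Lassas, M.; Oksanen, L. An inverse problem for the wave equation with one measurement and the pseudorandom source. *Anal. PDE* **2012**, *5*, 887–912.
15. Alessandrini, G.; Nesi, V. Univalent σ-harmonic mappings. *Arch. Ration. Mech. Anal.* **2001**, *158*, 155–171.
16. Doob, J.L. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*; CNRS: Paris, 1949; pp. 23–27.
17. DiPerna, R.J. Measure-valued solutions to conservation laws. *Arch. Ration. Mech. Anal.* **1985**, *88*, 223–270.
18. Luckhaus, S.; Plotnikov, P.I. Entropy solutions to the Buckley–Leverett equations. *Sib. Math. J.* **2000**, *41*, 329–348.
19. Gilbarg, D.; Trudinger, N.S. *Elliptic Partial Differential Equations of Second Order*; Springer: Berlin, 2001.
20. Astala, K.; Iwaniec, T.; Martin, G. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*; Princeton University Press: Princeton, 2009.
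21. Eymard, R.; Gallouët, T.; Herbin, R. Finite volume methods. In *Handbook of Numerical Analysis*, Vol. VII; North-Holland: Amsterdam, 2000.
22. Meyers, N.G. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **1963**, *17*, 189–206.
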